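# Debiasing and Shadow Prices under Model Uncertainty: A Sharp Condition for Normality and Uniform Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Maasoumi (2026) estimate a parameter under approximate restrictions, choose the tolerance by a Stein-type risk proxy, and debias the result. Their central limit theorem assumes that a bias remainder and the error in the selected tolerance are of smaller order than $n^{-1/2}$. We remove both assumptions, which already fail in ridge regression. Let $h_0$ be the squared violation of the restrictions at the target. The debiased estimator is asymptotically normal, with the unrestricted sandwich variance, whenever $nh_0\to\infty$. With two or more independent restrictions and the information equality, this condition is necessary for any Gaussian limit. Finite-sample bounds extend sufficiency to growing dimension $p$, where the condition $nh_0/p^{4/3}\to\infty$ cannot be weakened in general. We also derive the limit laws of the selected tolerance and its shadow prices. Finally, we construct bootstrap confidence regions for the whole path of parameters and shadow prices, with asymptotically exact coverage uniformly in the degree of misspecification.

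Keywords: model uncertainty; shadow prices; debiasing; Stein-type risk; local misspecification; uniform inference.
JEL codes: C12, C13, C15, C61.

## 1 Introduction

A researcher who imposes theoretical restrictions rarely knows whether they are exact, nearly correct, or false. Lee and Maasoumi (2026), henceforth LM, respond by bounding the total violation by a tolerance $c$. They select $c$ from a Stein-type risk proxy, correct the resulting bias through the Karush–Kuhn–Tucker (KKT) conditions, and rank restrictions by individual shadow prices (ISP). Since the degree of misspecification is unknown, the distribution theory should cover every degree.

LM's main result, their Theorem 3.7, gives asymptotic normality of the debiased estimator with an implicit variance. It assumes that a linear approximation to the bias is accurate to $o(n^{-1/2})$, and that the selected tolerance is within $o_p(n^{-1/2})$ of a nonrandom value. Their supporting limit theorems for the shadow prices fix a tolerance at which the constraint strictly binds. This paper strengthens that theory in three ways.

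First, we determine when the debiased estimator is asymptotically normal. It suffices that the violation of the restrictions be large relative to sampling error, and the variance is then the usual sandwich. With several independent restrictions and the information equality, no Gaussian limit exists otherwise. In particular, normality fails when the restrictions are true. A one-step version of the correction is normal in every case.

Second, we describe the selected tolerance under fixed misspecification. It fluctuates at the exact order $n^{-1/2}$ around the value where the constraint stops binding. Its shadow prices are $O_p(n^{-1})$ and have a limit law at rate $n^{3/2}$. Thus the procedure operates at a point that fixed-tolerance theory excludes.

Third, we develop inference that includes this point. One expansion holds uniformly over tolerances and data-generating processes. Although the bootstrap is inconsistent at individual tolerances, it gives asymptotically exact simultaneous coverage of the whole path when errors are measured in a suitable norm. No sign, separation or strict complementarity condition on the shadow prices is needed.

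Our conditions are primitive, but they ask for more smoothness than LM do, and for convexity of the population loss on the whole parameter space.

Section 2 defines the estimators, Section 3 states the limit theory, and Section 4 treats the bootstrap. Section 5 contains examples and Section 6 concludes. Proofs are in the Appendix.

### 1.1 Related literature

**Data-driven regularization.** Dæhlen, Hjort and Hobæk Haff (2026) derive the limit laws of tuned estimators under a fixed distribution. Knight and Fu (2000) and Montiel Olea et al. (2026) study ridge regression with local parameters and a penalty that has a nonrandom limit. That data-driven shrinkage has non-Gaussian local limits is well known; see Hansen (2016) and Adusumilli, Kasy and Wilson (2026). Our contribution is a necessary and sufficient condition for LM's debiasing to restore normality, with bounds that connect local and fixed misspecification.

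**Constrained estimation.** Non-Gaussian limits for a fixed constraint set go back to Shapiro (1989) and King and Rockafellar (1993). Lu (2014) and Hsieh, Shi and Shum (2022) construct confidence sets for a fixed program, and Germain and Roueff (2010) prove functional limit theorems for penalized paths. Our expansion uses the linearization of Robinson (1980), with constants that remain bounded as the tolerance tends to zero. Taking a Newton step from a constrained estimator is an established device; see Ketz (2018) and Fry (2026).

**Bootstrap without differentiability.** Andrews (2000) and Fang and Santos (2019) explain why the bootstrap fails at a kink. We show that the kink does not affect a particular supremum statistic. The inequality responsible is firm nonexpansiveness, which goes back to Minty (1962). Using simultaneous coverage to protect against selection follows Berk et al. (2013).

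## 2 Theory framework

Let $Z_1,\dots,Z_n$ be i.i.d. with law $P$, and let $\Theta\subset\mathbb R^p$ be compact and convex. For a loss $\phi(z,\theta)$, write $\phi_n(\theta)$ and $\phi(\theta)$ for its sample and population means, with minimizers $\tilde\theta$ and $\theta^0$. The scores $\psi_i(\theta)=\nabla_\theta\phi(Z_i,\theta)$ have covariance $\Omega(\theta)$ and sample covariance $\hat\Omega(\theta)$, with divisor $n$. Set
$$H(\theta)=\nabla^2\phi(\theta),\quad H_0=H(\theta^0),\quad \hat H=\nabla^2\phi_n(\tilde\theta),\quad V=H_0^{-1}\Omega(\theta^0)H_0^{-1}.$$

The restrictions are $g(\theta)=0$ in $\mathbb R^q$, weighted by a known positive definite matrix $\Sigma$. Put $f=\Sigma^{-1/2}g$, let $G$ be the Jacobian of $f$, and let $h=|f|^2$. We abbreviate
$$h_0=h(\theta^0),\quad \tilde h=h(\tilde\theta),\quad a_0=\nabla h(\theta^0),\quad \tilde a=\nabla h(\tilde\theta).$$

**Inner problem.** For $c>0$, $\hat\theta(c)$ minimizes $\phi_n$ subject to $h\le c$. Its multiplier $\hat\lambda(c)\ge0$ vanishes unless $h(\hat\theta(c))=c$, and satisfies
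$$\nabla\phi_n(\hat\theta(c))+\hat\lambda(c)\nabla h(\hat\theta(c))=0.\tag{1}$$
Define the price vector $\hat\mu(c)=2\hat\lambda(c)f(\hat\theta(c))$. LM's $j$th ISP is $\operatorname{sign}(g_j(\hat\theta(c)))\,[\Sigma^{-1/2}\hat\mu(c)]_j$.

**Outer problem.** Let $M(A,a)=A^{-1}-A^{-1}aa'A^{-1}/(a'A^{-1}a)$. Let $\hat M_c$ be its value at $A=\nabla^2\phi_n+\hat\lambda(c)\nabla^2h$ and $a=\nabla h$, both evaluated at $\hat\theta(c)$. LM's risk proxy, with the plug-in variance estimator, is
$$\hat R(c)=\hat\lambda(c)^2|\hat H^{-1}\tilde a|^2+n^{-1}\operatorname{tr}\{\hat M_c\,\hat\Omega(\hat\theta(c))\,\hat M_c\}.\tag{2}$$

Let $\mathcal C$ be a candidate set, closed in $(0,\infty)$. Call $c\in\mathcal C$ *admissible* if $c\le\tilde h$, (1) holds and $\hat M_c$ exists. The tolerance $\hat c$ minimizes (2) over admissible values. This is the feasible form of LM's rule, whose asymptotic version searches over the unknown population active set.

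With $\hat\theta=\hat\theta(\hat c)$ and $\hat\lambda=\hat\lambda(\hat c)$, define
$$\hat\theta_{\rm db}=\hat\theta+\hat\lambda\hat H^{-1}\tilde a,\qquad \hat\theta_{\rm os}=\hat\theta+\hat\lambda\hat H^{-1}\nabla h(\hat\theta).$$
The first is LM's debiased estimator. By (1), the second is a one-step estimator. If no tolerance is admissible, set $\hat\theta=\tilde\theta$ and $\hat\lambda=0$. Minimizers are taken to exist, and minimizers and suprema to be measurable.

## 3 Asymptotic Theory

We begin with deterministic bounds, then derive the limit laws at the selected tolerance, and then let the tolerance vary freely.

### 3.1 Finite-sample bounds for the optimized estimator

**Definition 3.1 (Regular sample).** A sample is $(\kappa,K)$-regular if $f$ and the $\phi(Z_i,\cdot)$ are $C^3$ near $\Theta$ and:

1. $\nabla^2\phi_n\succeq\kappa I$ on $\Theta$, and $\Theta$ contains the ball of radius $\kappa$ about $\tilde\theta$;
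2. $D^2\phi_n$, $D^3\phi_n$, $f$, $Df$, $D^2f$ and $D^3f$ have operator norm at most $K$ on $\Theta$;
3. $|\tilde a|\ge\kappa\tilde h^{1/2}$;
4. $n^{-1}\sum_i|\psi_i(\theta)|^2\le Kp$ and $n^{-1}\sum_i|D\psi_i(\theta)v|^2\le Kp$ for all $\theta\in\Theta$ and unit vectors $v$.

Let $\gamma=\tilde h-\max\{c\in\mathcal C:c\le\tilde h\}$ be the gap in the candidate set below $\tilde h$.

**Proposition 3.1 (Size of the selected shadow price).** There are $\varepsilon,C>0$, depending only on $(\kappa,K)$, such that every regular sample with $\tilde h>0$ satisfies the following.

(a) If some tolerance is admissible, then
$$\tilde h-\hat c\le C\hat\lambda\tilde h,\qquad |\hat\theta-\tilde\theta|\le C\hat\lambda\tilde h^{1/2},$$
$$|\hat\theta_{\rm db}-\tilde\theta|\le C\min(\hat\lambda,\hat\lambda^2)\,\tilde h^{1/2},\qquad |\hat\theta_{\rm os}-\tilde\theta|\le C\hat\lambda^2\tilde h .$$

(b) If $\gamma+p/n\le\varepsilon\tilde h$, then some tolerance is admissible and $\hat\lambda\le C(\gamma+p/n)/\tilde h$.

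(c) If $\gamma=0$, then $\hat\lambda\le C\min(r^{1/2},r)$, where $r=p/(n\tilde h)$.

**Proof.** See Appendix A.1.

**Corollary 3.1 (Grids and many restrictions).** Let $p$, $q$ and $\mathcal C$ depend on $n$. Suppose that, for fixed $(\kappa,K)$, the sample is regular with probability tending to one. If $\sqrt n(\gamma+p/n)^2/\tilde h^{3/2}\to_p0$, then $\sqrt n\,|\hat\theta_{\rm db}-\tilde\theta|\to_p0$.

**Proof.** See Appendix A.1.

When $\gamma=0$, the condition is $n\tilde h/p^{4/3}\to_p\infty$. Section 5 shows that the exponent is sharp. For fixed $p$ and fixed misspecification, a grid of mesh $o(n^{-1/4})$ around $h_0$ suffices. The corollary does not use independence, so it also applies to dependent data and to losses containing estimated nuisance functions.

### 3.2 Normality of the debiased estimator

From now on $p$ and $q$ are fixed. The law $P=P_n$ is any sequence in a class $\mathcal P$, and we suppress the index $n$ on population quantities. The constants $\kappa,K>0$ below do not depend on $P$.

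**Assumption 3.1 (Smoothness and convexity).**

1. The functions $f$ and $\phi(z,\cdot)$ are $C^4$ near $\Theta$. On $\Theta$, $\phi(z,\cdot)$ and its derivatives up to order four are bounded by $L(z)$, where $E_PL^4\le K$.
2. $H(\theta)\succeq\kappa I$ on $\Theta$, $\Omega(\theta^0)\succeq\kappa I$, and $\Theta$ contains the ball of radius $\kappa$ about $\theta^0$.

**Assumption 3.2 (Nondegenerate restrictions).** $|\nabla h(\theta)|\ge\kappa|f(\theta)|$ whenever $|\theta-\theta^0|\le\kappa$.

Assumption 3.2 is weaker than full row rank of $G(\theta^0)$. For suitable $\kappa$, it holds for every consistent affine system, however redundant, and for every fixed $P$ with $a_0\ne0$. Redundancy arises in practice: LM's growth application places three restrictions on two slopes.

**Theorem 3.1 (Sharp condition for asymptotic normality).** Let Assumptions 3.1 and 3.2 hold, and let $\mathcal C=(0,c_0]$ with $c_0\ge h_0+\kappa$.

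(a) Along every sequence in $\mathcal P$,
$$\sqrt n\,|\hat\theta_{\rm db}-\tilde\theta|=O_p\big((1+nh_0)^{-3/2}\big).$$
If $nh_0\to\infty$, then $\hat\lambda\to_p0$ and $\sqrt n\,V^{-1/2}(\hat\theta_{\rm db}-\theta^0)\to_dN(0,I_p)$.

(b) Suppose that $G(\theta^0)G(\theta^0)'\succeq\kappa I$ and $V\to V_\infty$. Then $\sqrt n(\hat\theta_{\rm db}-\theta^0)$ converges to a Gaussian law, with any mean and variance, if and only if $\hat\lambda\to_p0$. The limit is then $N(0,V_\infty)$.

(c) Suppose, in addition to the conditions of (b), that $q\ge2$ and $\Omega(\theta^0)=\sigma^2H_0$ for a scalar $\sigma^2$. Then a Gaussian limit exists if and only if $nh_0\to\infty$.

(d) Along every sequence in $\mathcal P$, $\hat\theta_{\rm os}-\tilde\theta=O_p(n^{-1})$ and $\sqrt n\,V^{-1/2}(\hat\theta_{\rm os}-\theta^0)\to_dN(0,I_p)$.

**Proof.** See Appendix A.2.

The variance $V$ is consistently estimated by $\hat H^{-1}\hat\Omega(\tilde\theta)\hat H^{-1}$. Part (c) covers correctly specified likelihoods and homoskedastic regression. The condition $q\ge2$ cannot be dropped: for $q=1$ the proof shows that $\hat\lambda\to_p0$ under the conditions of (b).

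**Remark 3.1 (The bias assumption).** Take least squares with $g(\theta)=\theta$ and a fixed $\theta^0\neq0$. At a tolerance with population multiplier $t/2>0$, the remainder in LM's Assumption 3.11(1) equals $t^2H_0^{-1}(H_0+tI)^{-1}\theta^0$. It is nonzero and free of $n$, so that assumption fails. Theorem 3.1 applies and gives $\hat\theta_{\rm db}-\tilde\theta=O_p(n^{-2})$.

### 3.3 The selected tolerance and its shadow prices

Fix $P$ with $a_0\ne0$. Put $v=-H_0^{-1}a_0$, $M_0=M(H_0,a_0)$ and $k=H_0^{-1}a_0/(a_0'H_0^{-1}a_0)$. With all functions evaluated at $\theta^0$, define
$$\dot M=-M_0\big(DH[v]+\nabla^2h\big)M_0-M_0(\nabla^2h)vk'-kv'(\nabla^2h)M_0,$$
$$\rho=-\frac{2\operatorname{tr}(\dot M\Omega M_0)+\operatorname{tr}(M_0\,D\Omega[v]\,M_0)}{2|v|^2}.$$
The numerator is the derivative of the variance term with respect to the multiplier, at zero. Let $\hat\rho$ be the sample analogue at $\tilde\theta$.

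**Theorem 3.2 (Limit laws at the selected tolerance).** Let Assumption 3.1 hold for a fixed $P$ with $a_0\neq0$, and let $\mathcal C=(0,c_0]$ with $c_0>h_0$.

(a) $\sqrt n(\hat c-h_0)\to_dN(0,a_0'Va_0)$. Hence no nonrandom sequence $c_n$ satisfies $\hat c-c_n=o_p(n^{-1/2})$.

(b) $n\hat\lambda=\max(\hat\rho,0)+O_p(n^{-1})$, and $\sqrt n(\tilde\theta-\theta^0,\hat\rho-\rho)$ converges to a centered Gaussian vector $(U,\zeta)$. If $\rho>0$, then
$$\sqrt n\,\big(n\hat\lambda-\rho,\ n\hat\mu(\hat c)-2\rho f(\theta^0)\big)\to_d\big(\zeta,\ 2\zeta f(\theta^0)+2\rho\,G(\theta^0)U\big).$$
If $\rho=0$, the same holds with $\max(\zeta,0)$ in place of $\zeta$. If $\rho<0$, then $\Pr(\hat\lambda=0)\to1$.

**Proof.** See Appendix A.3.

Part (b) gives the limit law of every ISP with $g_j(\theta^0)\ne0$. By part (a), the population constraint is slack at $\hat c$ with limiting probability one half.

**Remark 3.2 (Standard errors).** The fixed-tolerance variance $\hat M_{\hat c}\hat\Omega\hat M_{\hat c}$ is not valid for $\hat\theta_{\rm db}$. Since $\hat M_{\hat c}\nabla h(\hat\theta)=0$, it gives intervals for $a_0'\theta^0$ of length $O_p(n^{-1})$. Their coverage tends to zero.

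### 3.4 Inner asymptotic theory, uniformly in $c$

Let $\mathcal T\subset(0,\infty]$ contain $\infty$, which stands for the unconstrained problem. The choice $\mathcal T=(0,\infty]$ is allowed. Write $\theta_c$, $\lambda_c$ and $\mu_c=2\lambda_cf(\theta_c)$ for the population solution, multiplier and price vector. Put $G_c=G(\theta_c)$, $H_c=H(\theta_c)$ and
$$B_c=H_c+\sum_j\mu_{c,j}\nabla^2f_j(\theta_c),\qquad A_c=B_c+2\lambda_cG_c'G_c .$$
Thus $A_c$ is the Hessian of the Lagrangian.

**Assumption 3.3 (Identified path).** For all $P\in\mathcal P$ and $c\in\mathcal T$:

1. $\Theta$ contains the ball of radius $\kappa$ about $\theta_c$, $G_cG_c'\succeq\kappa I$, and $A_c\succeq\kappa I$;
2. for each $\epsilon>0$, $\phi(\theta)-\phi(\theta_c)$ is bounded away from zero, uniformly in $(P,c)$, on $\{\theta\in\Theta:h(\theta)\le c,\ |\theta-\theta_c|\ge\epsilon\}$.

These are uniform versions of LM's rank, curvature and uniqueness conditions. Under Assumption 3.1, they hold whenever $f$ is affine of full row rank and the path stays away from the boundary of $\Theta$. A redundant but consistent affine system reduces to that case on expressing $f$ in an orthonormal basis of its range.

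For small $x\in\mathbb R^p$, consider the program
$$\min_u\ \tfrac12u'B_cu+(x-G_c'\mu_c)'u\quad\text{subject to}\quad|f(\theta_c)+G_cu|^2\le c.\tag{3}$$
Let $u$ be its solution and $\mu_c+m$ its price vector, and set $\Gamma_c(x)=(u,m)$.

Define also a linear map $J_c$. If $\lambda_c=0$, let $J_cx=(-H_c^{-1}x,0)$. If $\lambda_c>0$, let $J_cx=(u,m)$ solve
$$B_cu+G_c'm=-x,\qquad G_cu=\Pi_cm/(2\lambda_c),\qquad \Pi_c=I-\mu_c\mu_c'/|\mu_c|^2.\tag{4}$$
The proof below shows that both maps are well defined. Finally, let $z_c=(\theta_c,\mu_c)$, $\hat z_c=(\hat\theta(c),\hat\mu(c))$ and $\xi_n=\nabla\phi_n-\nabla\phi$.

**Theorem 3.3 (Uniform expansion).** Under Assumptions 3.1 and 3.3, along every sequence in $\mathcal P$, $\sup_{c\in\mathcal T}|\hat z_c-z_c|=O_p(n^{-1/2})$ and
$$\sup_{c\in\mathcal T}\big|\hat z_c-z_c-\Gamma_c(\xi_n(\theta_c))\big|=O_p(n^{-1}),\qquad \sup_{c\in\mathcal T}|\mu_c|^2\big|\hat z_c-z_c-J_c\xi_n(\theta_c)\big|=O_p(n^{-1}).$$

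**Proof.** See Appendix A.4.

System (4) gives $u=-M(A_c,\nabla h(\theta_c))x$. At a fixed binding tolerance, the second expansion therefore recovers the linear representation behind LM's Theorems 3.2 and 3.4, with an explicit remainder. The first also covers $c=h_0$, vanishing tolerances and locally misspecified restrictions.

## 4 Extension: simultaneous bootstrap inference

At a fixed $c=h_0>0$, the multiplier is zero with limiting probability one half. This is the situation in which Andrews (2000) shows the bootstrap to be inconsistent. The difficulty disappears when the whole path is considered in the right norm. With $\hat H_c=\nabla^2\phi_n(\hat\theta(c))$ and $\hat G_c=G(\hat\theta(c))$, let
$$\|(u,m)\|_{n,c}^2=u'\hat H_cu+m'\hat G_c\hat H_c^{-1}\hat G_c'm .$$

Draw i.i.d. standard exponential weights $\omega_i$, independent of the data, as in Rubin (1981). Let $\hat z^b_c$ solve the inner problem for $\phi_n^b=\sum_i\omega_i\phi(Z_i,\cdot)/\sum_i\omega_i$. Let $\hat k$ be the conditional $(1-\alpha)$-quantile of
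$$T_n^b=n\sup_{c\in\mathcal T}\|\hat z_c^b-\hat z_c\|_{n,c}^2,$$
where $T_n^b=\infty$ if a multiplier fails to exist.

**Theorem 4.1 (Uniformly exact coverage of the path).** Under Assumptions 3.1 and 3.3, for every $\alpha\in(0,1)$,
$$\sup_{P\in\mathcal P}\Big|\Pr\nolimits_P\big(n\|\hat z_c-z_c\|_{n,c}^2\le\hat k\ \text{ for all }c\in\mathcal T\big)-(1-\alpha)\Big|\to0 .$$
If $h_0\to0$ and $\Omega(\theta^0)=\sigma^2H_0$, then $\hat k-\sigma^2\chi^2_{p,1-\alpha}\to_p0$.

**Proof.** See Appendix A.5.

The global shadow price, each ISP, their ranking and any cutoff defined from the population ISP are known functions of $(c,z_c)$. The images of the ellipsoids therefore cover all of them simultaneously, with asymptotic probability at least $1-\alpha$. This holds at any tolerance in $\mathcal T$, however it was chosen from the data. For nearly correct restrictions, the last statement shows that the whole path needs only the critical value of the usual ellipsoid for $\theta^0$.

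## 5 Examples

**Gaussian means.** Let $Z_i\sim N(\theta^0,I_p)$ with $|\theta^0|\le1$ and $2\le p=o(n)$. Take $\phi(z,\theta)=|z-\theta|^2/2$, $f(\theta)=\theta$, $\Theta=\{|\theta|\le2\}$ and $\mathcal C=(0,4]$. The sample is regular with probability tending to one.

With $t=2\lambda$, the constrained estimator is $\bar Z/(1+t)$, and
$$n\hat R=t^2n\tilde h+\frac{S}{(1+t)^2},\qquad S=\operatorname{tr}\{(I-\bar Z\bar Z'/|\bar Z|^2)\hat\Omega\}.$$
Here $nS\sim\chi^2_{(n-1)(p-1)}$. Minimizing over $t$ gives
$$\hat t(1+\hat t)^3=\frac{S}{n\tilde h},\qquad\hat\theta_{\rm db}=\Big(1+\frac{\hat t^2}{1+\hat t}\Big)\bar Z .$$
If $nh_0/p\to\infty$ and $e=\theta^0/|\theta^0|$, it follows that
$$\sqrt n\,e'(\hat\theta_{\rm db}-\theta^0)=\sqrt n\,e'(\bar Z-\theta^0)+(1+o_p(1))\frac{(p-1)^2}{(nh_0)^{3/2}} .$$
In this range the limit is standard normal exactly when $nh_0/p^{4/3}\to\infty$. The exponent in Corollary 3.1 is thus sharp.

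**LM's simulation design.** In LM's Case 1, $n=1000$ and $h_0=0.63$. A unit signal-to-noise ratio gives $\sigma^2\approx0.253$, and $a_0'Va_0=10.84\,\sigma^2$. Theorem 3.2(a) predicts that $\hat c$ has mean near $0.63$ and standard deviation $0.052$. Their Table 1 reports $0.6230$ and $0.0545$.

## 6 Conclusion

The debiased estimator with a Stein-selected tolerance is asymptotically equivalent to the unrestricted estimator whenever the restrictions are detectably false. With several independent restrictions and the information equality, it has no Gaussian limit otherwise. The one-step correction and the simultaneous bootstrap regions are valid in both cases. Two questions remain: whether Theorem 4.1 extends to growing dimension, and which primitive condition characterizes $\hat\lambda\to_p0$ without the information equality.

## Appendix

The constant $C$ may change from line to line. It never depends on $n$, $P$ or $c$. In A.1 it depends only on $(\kappa,K)$.

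### A.1 Proof of Proposition 3.1 and Corollary 3.1

Write $s=\tilde h^{1/2}\le K$ and $\beta=|\hat H^{-1}\tilde a|$. Regularity gives $s/C\le\beta\le Cs$.

**Step 1: Part (a).** Feasibility gives $|f(\hat\theta)|\le s$. By strong convexity and (1),
$$\kappa|\hat\theta-\tilde\theta|\le|\nabla\phi_n(\hat\theta)|=\hat\lambda|\nabla h(\hat\theta)|\le2K\hat\lambda s .$$
Next, $h(\hat\theta)=\hat c$. This is complementary slackness if $\hat\lambda>0$. Otherwise $\hat\theta=\tilde\theta$ and $\hat c=\tilde h$. Hence $\tilde h-\hat c\le2sK|\hat\theta-\tilde\theta|$.

By (1), $\hat\theta_{\rm os}-\tilde\theta=\hat\theta-\tilde\theta-\hat H^{-1}\nabla\phi_n(\hat\theta)$. Taylor's theorem bounds its norm by $C|\hat\theta-\tilde\theta|^2$. Finally,
$$|\hat\theta_{\rm db}-\hat\theta_{\rm os}|\le C\hat\lambda|\hat\theta-\tilde\theta|,\qquad|\hat\theta_{\rm db}-\hat\theta|=\hat\lambda\beta .$$
These inequalities prove (a).

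**Step 2: The path for small multipliers.** Choose $\lambda_0>0$, depending only on $(\kappa,K)$, so that for $\lambda\le\lambda_0$ the function $\phi_n+\lambda h$ has Hessian at least $\kappa I/2$ on $\Theta$. Its minimizer $\vartheta(\lambda)$ satisfies $|\vartheta(\lambda)-\tilde\theta|\le2\lambda|\tilde a|/\kappa$, so it is interior after decreasing $\lambda_0$.

Let $A(\lambda)$ be the Hessian at $\vartheta(\lambda)$, and let $a(\lambda)=\nabla h(\vartheta(\lambda))$. The implicit function theorem gives $\dot\vartheta=-A^{-1}a$, so $|\dot a|\le C|a|$. Gronwall's inequality gives $s/C\le|a(\lambda)|\le Cs$. Therefore $c(\lambda)=h(\vartheta(\lambda))$ is positive and
$$\dot c(\lambda)=-a'A^{-1}a\le-s^2/C.\tag{A.1}$$
The point $\vartheta(\lambda)$ is the unique constrained minimizer at $c(\lambda)$, and its multiplier is $\lambda$. Conversely, by (1) and strict convexity, every admissible tolerance with multiplier $\lambda\le\lambda_0$ equals $c(\lambda)$.

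The matrix $M(A,a)$ depends on $a$ only through $a/|a|$. The derivative of $a/|a|$ is bounded by $|\dot a|/|a|\le C$, however small $s$ is. So $M(A(\lambda),a(\lambda))$ and its derivative have bounded operator norms. With $\bar\psi$ the mean score, put
$$w(\lambda)=n^{-1}\sum_i\big|M(A(\lambda),a(\lambda))\,(\psi_i-\bar\psi)(\vartheta(\lambda))\big|^2 .$$
Condition 4 of Definition 3.1 and the Cauchy–Schwarz inequality give
$$\hat R(c(\lambda))=\lambda^2\beta^2+w(\lambda)/n,\qquad 0\le w\le Cp,\qquad|\dot w|\le Cp.\tag{A.2}$$

**Step 3: Parts (b) and (c).** For small $\varepsilon$, (A.1) shows that the candidate $\tilde h-\gamma$ equals $c(\lambda_1)$ for some $\lambda_1\le C\gamma/s^2$. It is therefore admissible. The variance term in (2) is nonnegative, so
$$\hat\lambda^2\beta^2\le\hat R(\hat c)\le\lambda_1^2\beta^2+Cp/n.\tag{A.3}$$
Thus $\hat\lambda\le C\sqrt\varepsilon\le\lambda_0$, and (A.2) applies at $\hat\lambda$. It gives
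$$(\hat\lambda^2-\lambda_1^2)\beta^2\le Cp\,|\hat\lambda-\lambda_1|/n .$$
Either $\hat\lambda\le\lambda_1$, or division by $\hat\lambda-\lambda_1$ gives $\hat\lambda\le Cp/(n\beta^2)$. This proves (b).

If $\gamma=0$, then (A.3) holds with $\lambda_1=0$ and no smallness condition, so $\hat\lambda\le Cr^{1/2}$. The bound $Cr$ follows from (b) when $r\le\varepsilon$, and from $r^{1/2}\le r/\sqrt\varepsilon$ otherwise.

**Step 4: The corollary.** Put $e_n=\gamma+p/n\ge1/n$. Then $(e_n/\tilde h)^{3/2}\le\sqrt n\,e_n^2/\tilde h^{3/2}\to_p0$. Parts (a) and (b) therefore apply with probability tending to one, and give $|\hat\theta_{\rm db}-\tilde\theta|\le Ce_n^2/\tilde h^{3/2}$. ∎

### A.2 Proof of Theorem 3.1

We use a standard maximal inequality. If a class of functions is Lipschitz in a parameter from a bounded subset of $\mathbb R^p$, with Lipschitz coefficient and envelope bounded in $L^2(P)$, then its sample means converge uniformly at rate $n^{-1/2}$ (van der Vaart, 1998, Example 19.7 and Corollary 19.35). The bound is uniform in $P$. Assumption 3.1 thus gives
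$$\max_{j\le3}\sup_\Theta|D^j\phi_n-D^j\phi|+\sup_\Theta|\hat\Omega-\Omega|=O_p(n^{-1/2}).\tag{A.4}$$
Strong convexity, Taylor's theorem and Lyapunov's central limit theorem give $\sqrt n\,V^{-1/2}(\tilde\theta-\theta^0)\to_dN(0,I_p)$. With probability tending to one, the sample is regular with fixed constants and $\tilde h<c_0$. We work on this event. If $\tilde h=0$, all estimators equal $\tilde\theta$. Otherwise $\gamma=0$.

**Step 1: Sufficiency.** Proposition 3.1(a) and (c) give
$$\sqrt n\,|\hat\theta_{\rm db}-\tilde\theta|\le C\min\{1,\hat\lambda,(n\tilde h)^{-3/2}\},\qquad\sqrt n\,|\hat\theta-\tilde\theta|\le C,\qquad n|\hat\theta_{\rm os}-\tilde\theta|\le C,\tag{A.5}$$
and $\hat\lambda\le C/(n\tilde h)$. Since $(n\tilde h)^{1/2}=(nh_0)^{1/2}+O_p(1)$, this proves (a), (d) and the sufficiency claims in (b) and (c).

**Step 2: Local representation.** Assume the rank condition in (b), and consider a subsequence on which $nh_0$ is bounded. Along a further subsequence, $H_0$, $G(\theta^0)$, $\Omega(\theta^0)$ and $\sqrt nf(\theta^0)$ converge. For the rest of this proof, denote the limits by $H$, $G$, $\Omega$ and $\delta$, and put $W=GH^{-1}G'\succ0$. Then
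$$X_n=\sqrt nf(\tilde\theta)\to_dX\sim N(\delta,GV_\infty G'),$$
which is nondegenerate. Hence $t_n=2\hat\lambda\le C/|X_n|$ is tight.

With $u_n=\sqrt n(\hat\theta-\tilde\theta)$, equation (1) gives
$$Hu_n+t_nG'(X_n+Gu_n)=o_p(1).$$
Multiplying by $GH^{-1}$ yields $X_n+Gu_n=(I+t_nW)^{-1}X_n+o_p(1)$. Also $\sqrt n(\hat\theta_{\rm db}-\hat\theta)=t_nH^{-1}G'X_n+o_p(1)$.

Put $Y_n=\sqrt nf(\hat\theta_{\rm db})$. Along a further subsequence, $(X_n,Y_n,t_n)\to_d(X,Y,t)$, where
$$Y=\{(I+tW)^{-1}+tW\}X,\qquad|Y-X|\le C\min(1,|X|^{-3}).\tag{A.6}$$
The inequality follows from (A.5). Since $(1+x)^{-1}+x>1$ for $x>0$, we have $|Y|\ge|X|$. The inequality is almost surely strict on $\{t>0\}$.

**Step 3: Necessity in (b).** Suppose that a Gaussian limit exists, but that $\Pr(\hat\lambda>\epsilon_0)\ge\epsilon_0>0$ along a subsequence. By (a), $nh_0$ is bounded along it. Step 2 applies, with $\Pr(t>0)>0$ and with $Y$ Gaussian.

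Fix a unit vector $v$ and $\epsilon>0$. By the inequality in (A.6), for all large $s$,
$$\{v'X>s+\epsilon\}\subset\{v'Y>s\}\subset\{v'X>s-\epsilon\}.$$
Both $v'X$ and $v'Y$ are normal. Comparing standardized thresholds as $s\to\infty$ shows that their variances agree and their means differ by at most $\epsilon$. Hence $X$ and $Y$ have the same law. But Step 2 gives $E|Y|^2>E|X|^2$, a contradiction.

**Step 4: Necessity in (c).** By (b), it suffices to rule out $\hat\lambda\to_p0$ along a subsequence as in Step 2. There $\Omega=\sigma^2H$ for a limiting $\sigma^2>0$.

For nonzero $a$ in the range of $G'$, define
$$M_{\lambda,a}=M(H+2\lambda G'G,a),\qquad\bar w(\lambda,a)=\sigma^2\operatorname{tr}(M_{\lambda,a}HM_{\lambda,a}).$$
Let $M_\infty=H^{-1}-H^{-1}G'W^{-1}GH^{-1}$ and $\bar w_\infty=\sigma^2\operatorname{tr}M_\infty$. For $A\succ0$ we have $x'M(A,a)x=\max_{v\perp a}(2x'v-v'Av)$. Since $\ker G\subset a^\perp$,
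$$M_\infty\preceq M_{\lambda,a}\preceq(H+2\lambda G'G)^{-1}.$$
The upper bound tends to $M_\infty$ as $\lambda\to\infty$, and $M_\infty HM_\infty=M_\infty$. So $\bar w(\lambda,a)\to\bar w_\infty$ uniformly in $a$.

Also $M_{0,a}HM_{0,a}=M_{0,a}$, and $H^{1/2}(M_{0,a}-M_\infty)H^{1/2}$ is an orthogonal projection of rank $q-1\ge1$. Therefore
$$\bar w(0,a)\ge\bar w_\infty+4\nu,\qquad\nu=\sigma^2/(4\|H\|).$$
Fix $\lambda_1>0$ such that $\bar w(\lambda_1,a)\le\bar w_\infty+\nu$ for all $a$.

Let $c_1\le\tilde h$ be the value of $h$ at a global minimizer of $\phi_n+\lambda_1h$ on $\Theta$. Any constrained solution at $c_1$ is also such a minimizer, with $h=c_1$. By strong convexity of $\phi_n$, its squared distance from $\tilde\theta$ is at most $C\lambda_1\tilde h=O_p(n^{-1})$. With probability tending to one, it is therefore interior and satisfies (1) with multiplier $\lambda_1$. There $\nabla h\ne0$, since otherwise (1) would make it equal to $\tilde\theta$, where $\tilde a\ne0$. In particular $c_1>0$.

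At this point the Lagrangian Hessian is $H+2\lambda_1G'G+o_p(1)$, so $c_1$ is admissible. By full rank, $\nabla h/|\nabla h|$ is within $o_p(1)$ of the range of $G'$. Hence
$$n\hat R(c_1)\le C\lambda_1^2|X_n|^2+\bar w_\infty+\nu+o_p(1).$$
If $\hat\lambda\to_p0$, the same approximation at $\hat\theta$ gives $n\hat R(\hat c)\ge\bar w_\infty+4\nu-o_p(1)$. The event $\{C\lambda_1^2|X_n|^2\le\nu\}$ has probability bounded away from zero. This contradicts the minimality of $\hat c$ and proves (c).

For the comment following the theorem, let $q=1$. Then $M_{\lambda,a}=M_\infty$ for every $\lambda$. Whatever $\Omega$ is, comparing $\hat c$ with $\tilde h$ gives $\hat\lambda^2|X_n|^2=o_p(1)$ along the subsequences of Step 2. Together with (a), this gives $\hat\lambda\to_p0$. ∎

### A.3 Proof of Theorem 3.2

Since $a_0\ne0$, Assumption 3.2 holds for small $\kappa$. Proposition 3.1 shows that $\hat\lambda$, $\tilde h-\hat c$ and $\hat\theta-\tilde\theta$ are $O_p(n^{-1})$. The delta method for $h(\tilde\theta)$ gives the limit in (a). Its variance is positive, which rules out any nonrandom approximation of order $o_p(n^{-1/2})$.

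With probability tending to one, $\hat\lambda<\lambda_0$ minimizes (A.2) over $[0,\lambda_0]$. The first-order condition, including the boundary case $\hat\lambda=0$, is
$$n\hat\lambda=\max\{-\dot w(\hat\lambda),0\}/(2\beta^2).$$
Assumption 3.1 gives $\sup|\ddot w|=O_p(1)$, so $\dot w(\hat\lambda)=\dot w(0)+O_p(n^{-1})$.

The matrix $M(A,a)$ is the upper-left block of the inverse of $\left(\begin{smallmatrix}A&a\\a'&0\end{smallmatrix}\right)$, and the upper-right block is $A^{-1}a/(a'A^{-1}a)$. Differentiating this inverse at $\lambda=0$ gives the sample analogue of $\dot M$. Hence $-\dot w(0)/(2\beta^2)=\hat\rho$, which proves the expansion of $n\hat\lambda$.

The statistic $\hat\rho$ is a smooth function of $\tilde\theta$ and of the sample means of $\psi$, $D\psi$, $D^2\psi$, $\psi\psi'$ and $\psi\otimes D\psi$ at $\tilde\theta$. These integrands are $C^1$ in $\theta$. They and their derivatives have the square-integrable envelope $C(1+L^2)$. A mean-value expansion, the central limit theorem and the delta method give the joint Gaussian limit $(U,\zeta)$.

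If $\rho<0$, then $\dot w(\hat\lambda)>0$ with probability tending to one, so $\hat\lambda=0$. The other cases follow from $n\hat\mu(\hat c)=2\max(\hat\rho,0)f(\tilde\theta)+O_p(n^{-1})$. ∎

### A.4 Proof of Theorem 3.3

The identity $G_c'\mu_c=-\nabla\phi(\theta_c)$ shows that $\mu_c$ and $B_c$ are uniformly bounded, even when $\lambda_c$ is not. Call $(y,\mu)$ a *normal pair* at $c$ if $|y|^2\le c$ and $\mu=2\lambda y$, where $\lambda\ge0$ and $\lambda=0$ unless $|y|^2=c$.

**Lemma A.1 (Uniform stability).** There are a constant $\eta\in(0,1)$ and numbers $\ell_c\in[0,C]$, with $\ell_c\le2\lambda_c$, such that:

(i) if $B_cu+G_c'm=e_1$, $y=G_cu+e_2$ and $m'y\ge\ell_c|y|^2$, then $|u|+|m|\le C(|e_1|+|e_2|)$;

(ii) two normal pairs at $c$ satisfy $(\mu_1-\mu_2)'(y_1-y_2)\ge0$, and the lower bound improves to $\ell_c|y_1-y_2|^2$ if both $|\mu_i-\mu_c|\le\eta^2$.

*Proof.* We first choose $\ell_c$ so that $B_c+\ell_cG_c'G_c\succeq\kappa I/2$. If $|\mu_c|\le\eta$ and $\eta$ is small, take $\ell_c=0$, since $\|B_c-H_c\|\le C\eta$.

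Otherwise, note that for small $\eta$,
$$B_c+2(1-\eta)\lambda_cG_c'G_c=(1-\eta)A_c+\eta B_c\succeq\kappa I/2 .$$
The quadratic forms of $B_c$ and $A_c$ agree on $\ker G_c$. Writing $v=v_0+v_1$ with $v_0\in\ker G_c$ and $v_1\perp\ker G_c$, we get $v'B_cv\ge\kappa|v_0|^2/2-C|v_1|^2$. Since $|G_cv|^2\ge\kappa|v_1|^2$, some constant $\Lambda$ satisfies $B_c+\Lambda G_c'G_c\succeq\kappa I/2$. Take $\ell_c=\min\{2(1-\eta)\lambda_c,\Lambda\}$.

For (i), full rank gives $|m|\le C(|u|+|e_1|)$. Moreover,
$$\tfrac\kappa2|u|^2-C|u||e_2|\le u'B_cu+\ell_c|y|^2\le u'B_cu+m'y=u'e_1+m'e_2 .$$
Thus $|u|^2\le C|u|(|e_1|+|e_2|)+C|e_1||e_2|$, which proves (i).

For (ii), if $\lambda_1>0$ then $|y_2|\le|y_1|$, so $2y_1'(y_1-y_2)\ge|y_1-y_2|^2$. Adding the symmetric inequality gives
$$(\mu_1-\mu_2)'(y_1-y_2)\ge(\lambda_1+\lambda_2)|y_1-y_2|^2 .$$
If $|\mu_c|>\eta$ and $|\mu_i-\mu_c|\le\eta^2$, then $\lambda_i=|\mu_i|/(2\sqrt c)\ge(1-\eta)\lambda_c$. This proves (ii). ∎

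If $\lambda_c>0$ and $y=\Pi_cm/(2\lambda_c)$, then $m'y=2\lambda_c|y|^2$. By Lemma A.1(i), the square system (4) is invertible, and $\|J_c\|\le C$.

The rest of the argument is deterministic. Let $\chi$ be a $C^2$ objective with $\|\chi-\phi\|_{C^2(\Theta)}\le\tau$, where $\tau$ is below a small constant, and put $x=\nabla\chi-\nabla\phi$.

**Step 1: Localization.** Let $\theta_c+u$ minimize $\chi$ subject to $h\le c$. Then $\phi(\theta_c+u)-\phi(\theta_c)\le2\tau$. By Assumption 3.3, $u\to0$ uniformly as $\tau\to0$.

The minimizer is therefore interior, and $G$ has full rank there. If the constraint binds, then $f\ne0$ and so $\nabla h\neq0$. Hence a price vector $\mu_c+m$ exists, and it equals $-(GG')^{-1}G\nabla\chi$ at the minimizer. It follows that $|m|\le C(\tau+|u|)$.

**Step 2: Rate.** Put $y=f(\theta_c+u)-f(\theta_c)$. Taylor's theorem applied to the KKT equations gives
$$B_cu+G_c'm=-x(\theta_c)+O(\tau|u|+|u|^2),\qquad y=G_cu+O(|u|^2).\tag{A.7}$$
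Lemma A.1 gives $|u|+|m|\le C(\tau+|u|^2)$. By Step 1, $|u|+|m|\le C\tau$, so the remainders in (A.7) are $O(\tau^2)$.

**Step 3: Comparison with (3).** At a feasible point $v$ of (3), adding the nonpositive term $\lambda_c(|f(\theta_c)+G_cv|^2-c)$ to the objective produces $v'A_cv/2+x(\theta_c)'v$. The added term is read as zero when $\lambda_c=0$. The objective is therefore at least $\kappa|v|^2/2-\tau|v|$, and it vanishes at the feasible point $0$.

So a minimizer $u^\circ$ exists and $|u^\circ|\le C\tau$. Its price vector $\mu_c+m^\circ$ satisfies $B_cu^\circ+G_c'm^\circ=-x(\theta_c)$, whence $|m^\circ|\le C\tau$. Lemma A.1 with $e_1=e_2=0$ shows that $(u^\circ,m^\circ)$ is unique.

Now apply Lemma A.1 to the normal pairs $(f(\theta_c)+y,\mu_c+m)$ and $(f(\theta_c)+G_cu^\circ,\mu_c+m^\circ)$. By (A.7), $|u-u^\circ|+|m-m^\circ|\le C\tau^2$.

**Step 4: Comparison with (4).** Suppose that $|\mu_c|>2|m|$. Both constraints then bind, and
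$$y=\sqrt c\,\Big(\frac{\mu_c+m}{|\mu_c+m|}-\frac{\mu_c}{|\mu_c|}\Big)=\frac{\Pi_cm}{2\lambda_c}+O\Big(\frac{\tau^2}{|\mu_c|^2}\Big),$$
since $\sqrt c=|f(\theta_c)|$ is bounded. Subtracting (4) from (A.7) and using Lemma A.1(i) gives
$$|\mu_c|^2\,\big|(u,m)-J_cx(\theta_c)\big|\le C\tau^2.\tag{A.8}$$
If instead $|\mu_c|\le2|m|\le C\tau$, then (A.8) is immediate.

Taking $\chi=\phi_n$, for which $\tau=O_p(n^{-1/2})$ by (A.4), proves the theorem. ∎

### A.5 Proof of Theorem 4.1

Let $\|(u,m)\|_c^2=u'H_cu+m'G_cH_c^{-1}G_c'm$. For continuous $x:\Theta\to\mathbb R^p$, define
$$Q(x)=\sup_{c\in\mathcal T}\|J_cx(\theta_c)\|_c^2,\qquad Q_0(x)=x(\theta^0)'H_0^{-1}x(\theta^0).$$
Note that $Q_0(x)$ is the term $c=\infty$ in $Q(x)$.

**Step 1: The nonlinear region does not affect the supremum.** Let $\chi_1$ and $\chi_2$ be within a small distance $\tau$ of $\phi$ in $C^2(\Theta)$. Put $x=\nabla\chi_1-\nabla\chi_2$, and let $\Delta_c$ be the difference between their solution–price pairs at $c$.

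Let $(u,m)$ be either $\Delta_c$ or $J_cx(\theta_c)$. In both cases,
$$|u|+|m|\le C\tau,\qquad B_cu+G_c'm=-x(\theta_c)+O(\tau^2),\qquad m'G_cu\ge-C\tau^3 .$$
For $\Delta_c$, this follows from (A.7) and the first inequality of Lemma A.1(ii). For $J_cx(\theta_c)$, it follows from the definition of $J_c$.

We have $\|B_c-H_c\|\le C|\mu_c|$. Strong convexity gives $|\theta_c-\theta^0|\le|\nabla\phi(\theta_c)|/\kappa\le C|\mu_c|$. Also $x$ is $C\tau$-Lipschitz. Consequently,
$$\begin{aligned}\|(u,m)\|_c^2&=(H_cu+G_c'm)'H_c^{-1}(H_cu+G_c'm)-2m'G_cu\\&\le Q_0(x)+C\tau^2(|\mu_c|+\tau).\end{aligned}\tag{A.9}$$
At $c=\infty$ we have $m=0$, and the left side equals $Q_0(x)+O(\tau^3)$.

Split $\mathcal T$ according to whether $|\mu_c|\le\tau^{1/3}$. The first part contains $\infty$. By (A.9), the suprema of $\|\Delta_c\|_c^2$ and $\|J_cx(\theta_c)\|_c^2$ over it both equal $Q_0(x)+O(\tau^{7/3})$. On the second part, (A.8) gives $|\Delta_c-J_cx(\theta_c)|\le C\tau^{4/3}$. Therefore
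$$\Big|\sup_{c\in\mathcal T}\|\Delta_c\|_c^2-Q(x)\Big|\le C\tau^{7/3}.\tag{A.10}$$

**Step 2: Reduction of both statistics.** The maximal inequality, applied to $\omega\,\phi(z,\theta)$ and its derivatives, gives $\|\phi_n^b-\phi\|_{C^2}=O_p(n^{-1/2})$. With $\bar\omega$ the mean weight,
$$\xi_n^b:=\nabla\phi_n^b-\nabla\phi_n=(n\bar\omega)^{-1}\sum_i(\omega_i-1)(\psi_i-\bar\psi).$$
The matrices defining $\|\cdot\|_{n,c}$ and $\|\cdot\|_c$ differ by $O_p(n^{-1/2})$, uniformly in $c$. Let $T_n=n\sup_c\|\hat z_c-z_c\|_{n,c}^2$. Applying (A.10) to $(\phi_n,\phi)$ and to $(\phi_n^b,\phi_n)$ gives
$$T_n=Q(\sqrt n\,\xi_n)+O_p(n^{-1/6}),\qquad T_n^b=Q(\sqrt n\,\xi_n^b)+O_p(n^{-1/6}).$$

**Step 3: A common limit.** Take any subsequence of any sequence $P_n$ in $\mathcal P$. The covariance kernels of the scores are uniformly bounded and uniformly Lipschitz. Along a further subsequence they converge uniformly, and $\theta^0$ converges to some $\bar\theta$.

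The $C^1$ norms of $\sqrt n\,\xi_n$ and $\sqrt n\,\xi_n^b$ are $O_p(1)$, so both processes are tight in $C(\Theta;\mathbb R^p)$. By Lyapunov's theorem, $\sqrt n\,\xi_n$ converges weakly to a centered Gaussian process $\mathbb G$. The sample covariances are consistent, and $n^{-3/2}\sum_iL(Z_i)^3\to_p0$. Lyapunov's theorem applied conditionally, with Markov's inequality for conditional tightness, shows that $\sqrt n\,\xi_n^b$ converges to $\mathbb G$ conditionally in probability.

The maps $Q^{1/2}$ are seminorms bounded by $C\|x\|_\infty$ on a separable space. Along a further subsequence they converge pointwise, hence uniformly on compact sets, to a continuous seminorm $N$ with $N(x)\ge|x(\bar\theta)|/C$. Thus $T_n$ converges in law to $N(\mathbb G)^2$, and so does $T_n^b$, conditionally in probability.

**Step 4: Coverage.** Gaussian measures are log-concave (Borell, 1974), and a centered Gaussian measure on a separable Banach space charges every ball about zero. Hence $s\mapsto\Pr(N(\mathbb G)\le s)$ is positive and log-concave on $(0,\infty)$, and so it is continuous there. There is no atom at zero, because $\mathbb G(\bar\theta)$ is nondegenerate.

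When a statistic and its bootstrap version have the same continuous limit law, the bootstrap quantile gives asymptotically exact coverage (van der Vaart, 1998, Lemma 23.3). So $\Pr(T_n\le\hat k)\to1-\alpha$ along the subsequence. Since the original sequence and subsequence were arbitrary, the convergence is uniform over $\mathcal P$.

**Step 5: Nearly correct restrictions.** Let $h_0\to0$. Since $\infty\in\mathcal T$, $G(\theta^0)$ has uniformly full rank. The inverse function theorem then gives a zero of $f$ within $Ch_0^{1/2}$ of $\theta^0$. That point is feasible for every $c$, so strong convexity gives $\sup_c|\theta_c-\theta^0|\le Ch_0^{1/2}$. Hence $\sup_c|\mu_c|\le Ch_0^{1/2}$.

By (A.9), $T_n^b=Q_0(\sqrt n\,\xi_n^b)+o_p(1)$. If $\Omega(\theta^0)=\sigma^2H_0$, the conditional law of $T_n^b/\sigma^2$ therefore converges in probability to $\chi^2_p$. This proves the last claim. ∎
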